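\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\nk}[1]{\Vert #1\Vert_K}

\title{\LARGE \bf A Short Convergence Proof for Differentially Private Distributed Mismatch Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Wu, Zhu, Liu and Guan on the resource allocation algorithm diff-DMAC: linear convergence in mean square, with two-sided bounds on the error of the limit. We measure whole trajectories in one weighted norm, in which the network average and the disagreement are orthogonal. Convergence then follows from the triangle inequality, Pythagoras' theorem and a textbook inequality for gradients. The proof allows larger stepsizes and sharpens both accuracy bounds. The printed theorem needs two corrections, both implicit in its original proof, and counterexamples show that neither can be omitted. We also prove convergence under arbitrary local constraints whenever the limiting equations are solvable, and we derive the privacy guarantee by the same kind of summation.
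\end{abstract}

\section{Introduction}

In a distributed resource allocation problem (DRAP), agents such as the generators of a power grid meet a common demand at least cost by talking to their neighbors. Their messages can reveal their costs. Ding et al. protected such messages with decaying Laplace noise while keeping a constant stepsize \cite{DingTAC,DingTSIPN}. Wu, Zhu, Liu and Guan \cite{DMAC} carried this approach over to matrix-coupled constraints with the algorithm diff-DMAC. Their main result \cite[Theorem 2]{DMAC} states that the iterates converge linearly in mean square, and that the mean-square error of the limit is comparable to the total variance of the tracking noise. Its proof rests on a small-gain lemma and a simultaneous induction on four error quantities, under three stepsize conditions.

Without noise, the algorithm is gradient tracking (DIGing) applied to the dual problem; see \cite{DDGT} for this correspondence. The standard analyses of DIGing bound the spectral radius of a $3\times3$ comparison matrix \cite{QuLi} or close a cycle of four gains in a weighted supremum norm \cite{NOS}. Like \cite{DMAC}, they view the network average as an inexact gradient method. The disagreement then enters the estimate for the average, and the coupled inequalities must be solved for the stepsize.

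The work closest to ours is that of Tian, Chai and Xu \cite{TCX}, who found the exact optimal worst-case rate of noiseless DIGing. They diagonalize a symmetric weight matrix and apply Routh's criterion to quadratic costs. They then pass to general costs by a loop transformation, an $H_\infty$-norm computation and the small-gain theorem.

In this paper, we estimate the average and the disagreement separately and add the squares of the two estimates. We borrow truncated exponential weights from \cite{NOS}, and the subtraction of the midpoint slope from the loop transformation of \cite{Zames,TCX}. The simplification is that the transformed system never has to be computed: the triangle inequality, applied to the original recursions, already gives sharp constants. No simultaneous induction, comparison matrix, diagonalization or transfer function is needed. The expectation is part of the norm, so the noise contributes only a bounded term and the conclusion is in mean square from the start. (The induction in \cite{DMAC} bounds first moments only.)

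Read literally, \cite[Theorem 2]{DMAC} is false, and we prove it with two corrections. First, its proof uses strong convexity of the local dual functions. This holds without local constraints but can fail with them, as is also observed in \cite{Huo}, so we state it as an assumption. Second, two of its stepsize conditions have $\Vert\bA\Vert$ where its own estimates give $\Vert\bA\Vert^2$.

Section \ref{sec:problem} states the problem, and Section \ref{sec:alg} recalls the algorithm. Section \ref{sec:conv} proves the main result (Theorems 1 and 2), followed by a supplement on general local constraints. Section \ref{sec:dp} treats privacy, Section \ref{sec:ex} gives the counterexamples, and Section \ref{sec:end} concludes.

\emph{Notation:} Bold vectors stack the vectors of the $n$ agents, and $\Vert\cdot\Vert$ is the Euclidean or spectral norm. For $\bv\in\R^{nm}$, the vector $\bar\bv$ has every block equal to $\frac1n\sum_i v_i$, and $\check\bv=\bv-\bar\bv$. Thus $\Vert\bv\Vert^2=\Vert\bar\bv\Vert^2+\Vert\check\bv\Vert^2$. The distribution $Lap(\theta)$ has density $\exp(-|x|/\theta)/(2\theta)$ and variance $2\theta^2$.

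\section{Problem Formulation}
\label{sec:problem}

The DRAP of \cite{DMAC} is
\begin{align}
\min_{x_i\in\mathcal X_i}\ \sum_{i=1}^n f_i(x_i)\quad \text{s.t.}\quad \sum_{i=1}^n A_ix_i=\sum_{i=1}^n d_i, \label{DRAP}
\end{align}
where each $\mathcal X_i\subseteq\R^p$ is nonempty, closed and convex, and each $A_i\in\R^{m\times p}$ has full row rank.

\emph{Assumption 1:} Each $f_i:\R^p\to\R$ is $\varphi_i$-strongly convex, with $\varphi_i>0$, and has an $L_i$-Lipschitz gradient.

\emph{Assumption 2:} The weight matrix $\mathcal W=(w_{ij})$ is doubly stochastic, and $\lambda=\Vert\mathcal W-\frac1n\mathbf 1\mathbf 1^\intercal\Vert<1$.

Symmetry of $\mathcal W$ is not required. Let $\bW=\mathcal W\otimes I_m$ and $\bA=blkdiag(A_1,\dots,A_n)$, and let $\nu>0$ be the least eigenvalue of $\bA\bA^\intercal$. Put $\varphi=\min_i\varphi_i$, $L=\max_iL_i$ and
\begin{align*}
s=\nu/L,\qquad \ell=\Vert\bA\Vert^2/\varphi .
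\end{align*}

The local dual function of agent $i$ is the convex function
\begin{align*}
\psi_i(\mu)=\max_{x\in\mathcal X_i}\{\mu^\intercal A_ix-f_i(x)\}.
\end{align*}
The maximizer $\chi_i(\mu)$ is unique, and $\nabla\psi_i=A_i\chi_i$ by Danskin's theorem. Adding the optimality conditions for $x=\chi_i(\mu)$ and $x'=\chi_i(\mu')$ gives
\begin{align}
(\mu-\mu')^\intercal A_i(x-x')\geq\varphi_i\Vert x-x'\Vert^2. \label{mono}
\end{align}
Hence $\chi_i$ is $\Vert A_i\Vert/\varphi_i$-Lipschitz, and $\nabla\psi_i$ is Lipschitz with constant $\ell_i=\Vert A_i\Vert^2/\varphi_i\leq\ell$.

\emph{Assumption 3:} Each $\psi_i$ is $s$-strongly convex.

This is automatic when $\mathcal X_i=\R^p$. In that case $\psi_i(\mu)=f_i^*(A_i^\intercal\mu)$, and the conjugate of a convex function with $L_i$-Lipschitz gradient is $1/L_i$-strongly convex \cite[Theorem 5.26]{Beck}. The proof of \cite[Theorem 1]{DMAC} invokes the same property for every $\mathcal X_i$.

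We use one further textbook fact. If $\psi$ is $s$-strongly convex with $\ell$-Lipschitz gradient, then
\begin{align}
\Vert\nabla\psi(\mu)-\nabla\psi(\mu')-c(\mu-\mu')\Vert\leq R\Vert\mu-\mu'\Vert, \label{sector}
\end{align}
where $c=(\ell+s)/2$ and $R=(\ell-s)/2$. This is \cite[Theorem 2.1.12]{Nesterov} with the square completed.

\emph{Definition 1:} Two problems are $\delta$-adjacent at agent $i$ if they differ only in $(f_i,\mathcal X_i)$ and, for some $\delta'\in\R^p$ with $\Vert\delta'\Vert<\delta$, we have $\mathcal X_i^{(2)}=\mathcal X_i^{(1)}+\delta'$ and $\nabla f_i^{(2)}(x+\delta')=\nabla f_i^{(1)}(x)$ on $\mathcal X_i^{(1)}$.

\emph{Definition 2:} An algorithm is $\epsilon$-differentially private for agent $i$ if $\mathbb P^{(1)}(\mathcal O)\leq\exp(\epsilon)\,\mathbb P^{(2)}(\mathcal O)$ for any two such problems with the same initialization and every Borel set $\mathcal O$ of message sequences.

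\section{Algorithm and Error Dynamics}
\label{sec:alg}

Diff-DMAC starts from arbitrary fixed $x_i(0)$ and $\mu_i(0)$, with $y_i(0)=A_ix_i(0)-d_i$. At time $k\geq0$, agent $i$ sends $z_{\mu_i}(k)=\mu_i(k)+\eta_i(k)$ and $z_{y_i}(k)=y_i(k)+\zeta_i(k)$. With stepsize $\alpha>0$, it then sets
\begin{align*}
\mu_i(k+1)&=\textstyle\sum_jw_{ij}z_{\mu_j}(k)-\alpha y_i(k),\\
x_i(k+1)&=\chi_i(\mu_i(k+1)),\\
y_i(k+1)&=\textstyle\sum_jw_{ij}z_{y_j}(k)+A_i(x_i(k+1)-x_i(k)).
\end{align*}
All noise coordinates are independent. Those of $\eta_i(k)$ have law $Lap(d_{\eta_i}q_i^k)$ and those of $\zeta_i(k)$ have law $Lap(d_{\zeta_i}q_i^k)$, where $0<q_i<1$. Let $q=\max_iq_i$. The total tracking noise $Z=\sum_{k\geq0}\sum_i\zeta_i(k)$ satisfies
\begin{align*}
\E\Vert Z\Vert^2=N_\zeta:=\sum_{i=1}^n\frac{2md_{\zeta_i}^2}{1-q_i^2}.
\end{align*}
As in \cite{DMAC}, the candidate limit is defined by
\begin{align}
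x_i^\infty=\chi_i(\mu^\infty),\qquad \sum_iA_ix_i^\infty=\sum_id_i-Z. \label{limit}
\end{align}

\emph{Lemma 1:} If at least one $\psi_i$ is strongly convex, then (\ref{limit}) has a unique solution, which is square integrable. Replacing $Z$ by $0$ gives a pair $(\mu^\star,\bx^\star)$ in which $\bx^\star$ is the optimum of (\ref{DRAP}).

\emph{Proof:} Equation (\ref{limit}) prescribes the gradient of the strongly convex function $\sum_i\psi_i$ at $\mu^\infty$. This gradient is a bijection with Lipschitz inverse, so the solution is a Lipschitz function of $Z$. The point $\bx^\star$ is feasible and minimizes the Lagrangian at $\mu^\star$, so it is optimal. $\hfill\blacksquare$

Define the errors
\begin{align*}
\be(k)=\bmu(k)-\mathbf 1\otimes\mu^\infty,\qquad \bu(k)=\bx(k)-\bx^\infty,
\end{align*}
and let $\bg=\bA\bu$. For $k\geq1$ we have $g_i(k)=\nabla\psi_i(\mu_i(k))-\nabla\psi_i(\mu^\infty)$. Averaging the $y$-update, telescoping and using (\ref{limit}) gives $\bar\by(k)=\bar\bg(k)-\sum_{t\geq k}\bar\bze(t)$. Set
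\begin{align*}
\bb(k)=\bar\bet(k)+\alpha\textstyle\sum_{t\geq k}\bar\bze(t),
\end{align*}
and write $\bv^-(k)=\bv(k-1)$ for the delay of a sequence. At all times $k\geq1$, the updates yield
\begin{align}
\bar\be&=(\bar\be-\alpha\bar\bg+\bb)^-, \label{ebar}\\
\check\be&=(\bW\check\be-\alpha\check\by+\bW\check\bet)^-, \label{echeck}\\
\check\by&=\check\bg+(\bW\check\by-\check\bg+\bW\check\bze)^-. \label{ycheck}
\end{align}
By Assumption 2, $\Vert\bW\check\bv\Vert\leq\lambda\Vert\check\bv\Vert$ for every $\bv$.

\section{Convergence Analysis for diff-DMAC}
\label{sec:conv}

We first establish the rate and then the accuracy.

\emph{Theorem 1:} Let Assumptions 1--3 hold. If $\max\{q,\lambda\}<r<1$ and
\begin{align}
1-r<\alpha s,\qquad \alpha\ell(1+r)<(r-\lambda)^2, \label{rate}
\end{align}
then
\begin{align*}
\sum_{k\geq0}r^{-2k}\,\E\big[\Vert\be(k)\Vert^2+\Vert\bu(k)\Vert^2+\Vert\check\by(k)\Vert^2\big]<\infty .
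\end{align*}

\emph{Proof:} For a random sequence $\bv$, define the seminorm
\begin{align*}
\nk{\bv}=\Big(\sum_{k=1}^Kr^{-2k}\,\E\Vert\bv(k)\Vert^2\Big)^{1/2}.
\end{align*}
It is finite for all sequences below, by Lemma 1 and because the updates are Lipschitz. Write $O(1)$ for quantities bounded independently of $K$. The sequences $\bet,\bze,\bb$ have seminorm $O(1)$, since their root mean squares are at most a constant times $q^k$. Shifting the index gives
\begin{align}
r^2\nk{\bv^-}^2\leq\nk{\bv}^2+\E\Vert\bv(0)\Vert^2, \label{shift}
\end{align}
so $r\nk{\bv^-}\leq\nk{\bv}+O(1)$.

Put $\bh=\bg-c\be$. By (\ref{sector}), $\nk{\bh}\leq R\nk{\be}$. We show that the recursions force the opposite inequality with a larger constant, up to $O(1)$.

For the disagreement, take seminorms in (\ref{echeck}) and (\ref{ycheck}):
\begin{align}
(r-\lambda)\nk{\check\be}&\leq\alpha\nk{\check\by}+O(1), \notag\\
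(r-\lambda)\nk{\check\by}&\leq(1+r)\nk{\check\bg}+O(1). \label{ybound}
\end{align}
Together these give
\begin{align}
\nk{\check\be}\leq\beta\nk{\check\bg}+O(1),\qquad \beta=\frac{\alpha(1+r)}{(r-\lambda)^2}. \label{gain}
\end{align}
Since $\nk{\check\bg}\leq c\nk{\check\be}+\nk{\check\bh}$, it follows that
\begin{align}
\Big(\frac1\beta-c\Big)\nk{\check\be}\leq\nk{\check\bh}+O(1). \label{one}
\end{align}

For the average, (\ref{ebar}) reads $\bar\be=((1-\alpha c)\bar\be-\alpha\bar\bh+\bb)^-$, where $\alpha c\leq\alpha\ell<1$ by (\ref{rate}). Taking seminorms and dividing by $\alpha$ gives
\begin{align}
\Big(c-\frac{1-r}{\alpha}\Big)\nk{\bar\be}\leq\nk{\bar\bh}+O(1). \label{two}
\end{align}

The conditions (\ref{rate}) say exactly that both coefficients on the left of (\ref{one}) and (\ref{two}) exceed $R=\ell-c=c-s$. Let $R'>R$ be the smaller one. By Pythagoras' theorem,
\begin{align*}
R'\nk{\be}\leq\nk{\bh}+O(1)\leq R\nk{\be}+O(1).
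\end{align*}
Thus $\nk{\be}=O(1)$. The same bound follows for $\bu$ because each $\chi_i$ is Lipschitz, and then for $\check\by$ by (\ref{ybound}). $\hfill\blacksquare$

\emph{Theorem 2:} Let Assumptions 1--3 hold, and let
\begin{align}
0<\alpha<\frac{\varphi(1-\lambda)^2}{2\Vert\bA\Vert^2}. \label{step}
\end{align}
Then $\bx(k)$ converges to $\bx^\infty$ linearly in mean square, and
\begin{align}
\frac{N_\zeta}{n\Vert\bA\Vert^2}\leq\E\Vert\bx^\infty-\bx^\star\Vert^2\leq\frac{L\,N_\zeta}{n\varphi\nu}. \label{acc}
\end{align}

\emph{Proof:} Under (\ref{step}), both inequalities in (\ref{rate}) hold at $r=1$. They therefore hold for $r<1$ close to $1$, and Theorem 1 applies.

For the accuracy we use monotonicity, as in \cite{DMAC}. Let $\tilde\bx=\bx^\infty-\bx^\star$ and $\tilde\mu=\mu^\infty-\mu^\star$. Since $\sum_iA_i\tilde x_i=-Z$, we have $\Vert Z\Vert^2\leq n\Vert\bA\Vert^2\Vert\tilde\bx\Vert^2$. By Assumption 3 and (\ref{mono}),
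\begin{align*}
\Vert\tilde\mu\Vert\Vert Z\Vert\geq\sum_i\tilde\mu^\intercal A_i\tilde x_i\geq\max\{ns\Vert\tilde\mu\Vert^2,\ \varphi\Vert\tilde\bx\Vert^2\}.
\end{align*}
Hence $\Vert\tilde\mu\Vert\leq\Vert Z\Vert/(ns)$, and so $\varphi\Vert\tilde\bx\Vert^2\leq\Vert Z\Vert^2/(ns)$. Taking expectations gives (\ref{acc}). $\hfill\blacksquare$

\emph{Remark 1:} These results contain the corrected Theorems 1 and 2 of \cite{DMAC}, for every decay rate $r<1$ claimed there. That paper puts
\begin{align*}
C=\big(1-2\alpha s+\alpha^2\Vert\bA\Vert^2\nu/\varphi^2\big)^{1/2},
\end{align*}
and its first theorem assumes $r>\max\{q,C,\lambda\}$ and
\begin{align}
\alpha<\frac{\varphi^2}{2\Vert\bA\Vert^2L},\quad (r-C)\Big(\frac{(r-\lambda)^2}{2a}-1\Big)>a. \label{old}
\end{align}
Its second theorem also assumes the last inequality at $r=1$, solved for $a$. The printed value of $a$ is $\alpha\Vert\bA\Vert/\varphi$, and the corrected value is $\alpha\Vert\bA\Vert^2/\varphi=\alpha\ell$.

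Suppose that $a\geq\alpha\ell$. This covers the corrected value, and also the printed one when $\Vert\bA\Vert\leq1$. Then (\ref{old}) gives $(r-\lambda)^2>2\alpha\ell$. Moreover $\Vert\bA\Vert^2\nu/\varphi^2\geq s^2$, so $r>C\geq1-\alpha s$. This yields (\ref{rate}) for $r<1$ and (\ref{step}) for $r=1$. The four first-moment bounds of \cite[Theorem 1]{DMAC} concern $\check\be$, $\check\by$, $\bu$ and $\bar\be$, and follow from Theorem 1 by Jensen's inequality. Finally, the accuracy bounds stated in \cite{DMAC} are
\begin{align}
\frac{N_\zeta}{n^2\Vert\bA\Vert^2}\leq\E\Vert\bx^\infty-\bx^\star\Vert^2\leq\frac{L^2N_\zeta}{n\varphi^2\nu}, \label{oldacc}
\end{align}
which (\ref{acc}) improves by the factors $n$ and $L/\varphi$.

The proof of the main result is now complete. The next theorem is a supplement, showing what the method gives without Assumption 3. It is a passivity argument; see \cite{Han} for a computational dissipativity analysis of gradient tracking without strong convexity.

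\emph{Theorem 3:} Let Assumptions 1 and 2 and (\ref{step}) hold.

i) For almost every noise realization for which (\ref{limit}) is solvable, $\bx(k)\to\bx^\infty$. The convergence is linear if some $x_j^\infty$ is interior to $\mathcal X_j$.

ii) If $\mathcal X_j=\R^p$ for $n_0\geq1$ agents, then the conclusions of Theorem 2 hold, with $n_0$ in place of $n$ in the upper bound.

\emph{Proof:} Fix $q'\in(q,1)$. Almost surely the noise is $O(q'^k)$, because $\sum_kq'^{-k}\E[\Vert\bet(k)\Vert+\Vert\bze(k)\Vert]<\infty$. For i), fix such a realization and a solution of (\ref{limit}), and delete $\E$ from the seminorm. For ii), keep $\E$ and use Lemma 1. Let $\langle\cdot,\cdot\rangle_K$ be the associated bilinear form, and let $\max\{q',\lambda\}<r\leq1$. The derivation of (\ref{gain}) remains valid.

The sequence $\bxi(k)=\bar\be(k)+\sum_{t\geq k}\bb(t)$ satisfies $\nk{\bxi-\bar\be}=O(1)$ and $\bxi=(\bxi-\alpha\bar\bg)^-$. Expanding the square in (\ref{shift}) gives
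\begin{align*}
\langle\bxi,\bar\bg\rangle_K\leq\frac\alpha2\nk{\bar\bg}^2+\frac{1-r^2}{2\alpha}\nk{\bxi}^2+O(1).
\end{align*}
By (\ref{gain}), $\langle\check\be,\check\bg\rangle_K\leq\beta\nk{\check\bg}^2+O(\nk{\bg})$. By (\ref{mono}), $\langle\be,\bg\rangle_K\geq\varphi\nk{\bu}^2$. Since $\alpha/2\leq\beta$, these three bounds give
\begin{align}
(\varphi-\beta\Vert\bA\Vert^2)\nk{\bu}^2\leq{}&\frac{1-r^2}{2\alpha}\nk{\bxi}^2 \notag\\
&+O(1+\nk{\bu}). \label{passive}
\end{align}
At $r=1$ the coefficient on the left is positive by (\ref{step}). Hence $\nk{\bu}=O(1)$, and in case i) we get $\bu(k)\to0$.

If $k\geq1$ and both $x_j(k)$ and $x_j^\infty$ are interior to $\mathcal X_j$, then $A_j^\intercal e_j(k)=\nabla f_j(x_j(k))-\nabla f_j(x_j^\infty)$, so $\Vert e_j(k)\Vert\leq L\Vert\bu(k)\Vert/\sqrt\nu$. This applies to all large $k$ in the interior case of i), and to all $k\geq1$ in ii). Combining it with $\Vert\bar\be(k)\Vert\leq\sqrt n(\Vert e_j(k)\Vert+\Vert\check\be(k)\Vert)$ and (\ref{gain}), we obtain
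\begin{align*}
\nk{\bxi}\leq\sqrt n\big(L/\sqrt\nu+\beta\Vert\bA\Vert\big)\nk{\bu}+O(1).
\end{align*}
For $r<1$ close to $1$, the left side of (\ref{passive}) therefore absorbs the quadratic term on the right. Again $\nk{\bu}=O(1)$, which is linear convergence. The accuracy proof is unchanged, with $n_0s$ in place of $ns$. $\hfill\blacksquare$

\section{Differential Privacy}
\label{sec:dp}

As in \cite{DingTAC,DMAC}, we compare two executions that produce the same messages. A weighted sum removes the need to solve the resulting second-order recurrence.

\emph{Theorem 4:} Let Assumption 1 hold, and suppose that $D_i=q_i^2-\alpha\ell_i(1+q_i)>0$. Then diff-DMAC is $\epsilon_i$-differentially private for agent $i$, where
\begin{align*}
\epsilon_i=\sqrt m\,\Big(\frac{q_i}{d_{\zeta_i}}+\frac{\alpha}{d_{\eta_i}}\Big)\frac{\delta\Vert A_i\Vert}{D_i}.
\end{align*}

\emph{Proof:} Fix the messages up to time $K$. In either problem, the messages before time $k$ determine the states at time $k$, and only the states of agent $i$ can differ. Let $\Delta$ denote its state in the second problem minus that in the first. All differences vanish at time $0$.

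Adjacency gives $\chi_i^{(2)}=\chi_i^{(1)}+\delta'$. Hence $A_i\Delta x(k)=A_i\delta'+v(k)$ for $k\geq1$, where $\Vert v(k)\Vert\leq\ell_i\Vert\Delta\mu(k)\Vert$. With $v(0)=0$, the updates become
\begin{align*}
\Delta\mu(k)&=-\alpha\Delta y(k-1),\\
\Delta y(k)&=v(k)-v(k-1)+1_{\{k=1\}}A_i\delta'.
\end{align*}
Let $S_y=\sum_{k\leq K}q_i^{-k}\Vert\Delta y(k)\Vert$, and define $S_\mu$ likewise. Then
\begin{align*}
q_iS_\mu\leq\alpha S_y,\qquad q_iS_y\leq\delta\Vert A_i\Vert+(1+q_i)\ell_iS_\mu .
\end{align*}
Thus $S_y\leq q_i\delta\Vert A_i\Vert/D_i$ and $S_\mu\leq\alpha\delta\Vert A_i\Vert/D_i$.

The joint density of the messages is a product of Laplace densities centered at the states. Since $\Vert\cdot\Vert_1\leq\sqrt m\Vert\cdot\Vert$ on $\R^m$, the logarithm of the ratio of the two densities is at most $\sqrt m(S_y/d_{\zeta_i}+S_\mu/d_{\eta_i})\leq\epsilon_i$. This proves the claim for events depending on finitely many messages. The monotone class theorem extends it to all Borel sets. $\hfill\blacksquare$

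\emph{Remark 2:} The condition $D_i>0$ is the one in \cite[Theorem 3]{DMAC}. The privacy level stated there is $(1/d_{\zeta_i}+\alpha/d_{\eta_i})\delta\Vert A_i\Vert/D_i$, computed with scalar Laplace densities. For $m=1$ ours is smaller. For $m>1$ the factor $\sqrt m$ is needed. Indeed, if $A_i=I_m$ and $\delta'$ is parallel to $\mathbf 1$, the message $z_{y_i}(1)$ already causes a loss of $\sqrt m\Vert\delta'\Vert/(q_id_{\zeta_i})$. This matches $\epsilon_i$ as $\alpha\to0$ and $\Vert\delta'\Vert\to\delta$.

\section{Examples}
\label{sec:ex}

The following examples justify the two corrections. In all of them $n=2$, $m=p=1$, $d_i=0$, $\varphi=L=1$ and $\bx^\star=0$.

\emph{Example 1 (local constraints):} Take $A_i=1$, $w_{ij}=1/2$ and $\alpha<1/4$. Then $\lambda=0$, $C=1-\alpha$, and (\ref{old}) holds at and near $r=1$. If $f_i(x)=x^2/2$ and $\mathcal X_i=[-1,1]$, any limit has squared error at most $2$. The lower bound in (\ref{oldacc}) thus fails once $N_\zeta>8$.

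Now take $\bx(0)=\bmu(0)=0$ and
\begin{align*}
f_1(x)&=x^2/2+x,& \mathcal X_1&=[0,\infty),\\
f_2(x)&=x^2/2-x,& \mathcal X_2&=(-\infty,0].
\end{align*}
Here $\chi_1(\mu)=\max\{\mu-1,0\}$ and $\chi_2(\mu)=\min\{\mu+1,0\}$. So (\ref{limit}) is always solvable, $\Vert\bx^\infty\Vert=|Z|$, and $\bx(k)\to\bx^\infty$ almost surely by Theorem 3. The mean-square error of the limit is $N_\zeta$, twice the upper bound in (\ref{oldacc}).

Linear convergence in mean square also fails. If $k\geq1$ and $\bx(t)=0$ for all $t<k$, the updates give
\begin{align*}
\mu_i(k)=\bar\eta_1(0)+\sum_{t=1}^{k-1}b_1(t)-\frac{\alpha(k-1)Z}{2}.
\end{align*}
Let $B=|\bar\eta_1(0)|+\sum_{t\geq1}|b_1(t)|$. Choose the noise amplitudes so small that $\E B\leq1/4$, whence $\mathbb P(B\leq1/2)\geq1/2$. If $B\leq1/2$ and $|Z|\leq1/(\alpha k)$, the multipliers stay in $[-1,1]$ up to time $k$, so $\bx(k)=0$. The Laplace variable $\zeta_1(0)$ is independent of $(B,Z-\zeta_1(0))$. Conditionally on $B\leq1/2$, the variable $Z$ therefore has a continuous positive density. Hence, for some $\gamma>0$ and all $k\geq1$,
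\begin{align*}
\E\Vert\bu(k)\Vert^2\geq\E\big[Z^2;\ B\leq\tfrac12,\ |Z|\leq\tfrac1{\alpha k}\big]\geq\gamma k^{-3}.
\end{align*}

\emph{Example 2 (stepsize):} Take $f_i(x)=x^2/2$, $\mathcal X_i=\R$ and $A_1=A_2$, so that $s=\ell=A_1^2$. Let $\mathcal W$ have eigenvalues $1$ and $-\lambda$. For $k\geq1$ the error dynamics are linear. The average has the mode $1-\alpha s$, and the modes of the disagreement are the roots of
\begin{align*}
P(\tau)=(\tau+\lambda)^2+\alpha\ell(\tau-1).
\end{align*}
Choose $A_i=10$, $\lambda=1/2$, $\alpha=1/400$ and $q<0.9$. Then $C=3/4$, and (\ref{old}) holds at $r=0.9$ and at $r=1$ with the printed value $a=1/40$. However, $P(\tau)=\tau(\tau+5/4)$. The noise excites the mode $-5/4$, and the iterates diverge in mean square.

\emph{Remark 3:} The same family shows that (\ref{rate}) is sharp. If its first inequality fails, then $1-\alpha s\geq r$. If its second fails, then $P(-r)\leq0$, so $P$ has a root at or below $-r$. These two thresholds appear among the stability conditions for quadratic costs in \cite{TCX}. Optimizing (\ref{rate}) over $\alpha$ gives the rate $(\lambda\varrho+\sqrt{1+\varrho-\lambda^2\varrho})/(1+\varrho)$ with $\varrho=s/\ell$, which for noiseless DIGing is \cite[Theorem 1]{TCX}.

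\section{Conclusion}
\label{sec:end}

We have derived the mean-square linear convergence of diff-DMAC from two orthogonal estimates in one weighted norm. With the two corrections, the theorem of Wu, Zhu, Liu and Guan holds under a single, weaker stepsize condition and with tighter accuracy bounds. Weighted sums also yield convergence under general local constraints, when the limiting equations are solvable, and the privacy guarantee.

\end{document}
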